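# Optimal Training Distributions for Kernel Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine can generalize better when its training distribution differs from its test distribution. We determine how much better in a standard high-dimensional model. The test distribution is uniform on the sphere in $\mathbb R^D$, the target is bounded and $O(\sqrt D)$-Lipschitz, and the training distribution is any distribution on the sphere, chosen with knowledge of the target. Matched training needs about $D^k$ examples to learn the degree-$k$ part of the target. For ridgeless regression with the Laplace kernel, or the Neural Tangent Kernel of a ReLU network with at least two hidden layers, we prove that the optimal training distribution needs $D^{k-1/2}$ examples, up to logarithmic factors. The upper and lower bounds hold for each target whose degree-$k$ part does not vanish as $D\to\infty$, and the lower bound covers every training set. With ridge $\lambda$ the threshold is $(\lambda+D^{-1/2})D^k$. For the ridgeless Gaussian kernel the gain can be much larger: a number of examples independent of $D$ matches, to any fixed accuracy, the best two-layer network of any fixed width.

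## 1 Introduction

Generalization depends on where the training examples are placed, and the test distribution is not always the best place to draw them from. González and Abu-Mostafa [2] called the best training distribution for a given task and budget the *dual distribution*. Canatar, Bordelon and Pehlevan [1] derived a replica formula for the out-of-distribution error of kernel regression. They minimized it numerically over training distributions, for a known target and the ReLU Neural Tangent Kernel (NTK) [3], and found an improvement over matched training. Their experiments leave open how large the improvement can be.

The question is sharpest in high dimensions. With matched training on the sphere, a rotation invariant kernel learns polynomials one degree at a time, and degree $k$ costs $D^k$ examples [4, 5, 6]. This staircase is a central reason why kernels fall behind networks that learn features. Can a training distribution move it?

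Here we find the optimal staircase for a class of kernels with a cusp, including the deep ReLU NTK and the Laplace kernel. For these two kernels without ridge, and for every bounded $O(\sqrt D)$-Lipschitz target, the step of each degree $k\ge1$ moves forward by exactly half a degree. The optimal exponent is attained by pairs of nearby inputs whose labels are almost independent. The proofs concern the actual estimator and use neither replicas nor a Gaussian model of the features.

We then solve the problem for the ridgeless Gaussian kernel when the budget does not grow with $D$. There, choosing the training distribution is as powerful as choosing the first layer of a network of bounded width. Proofs are in the Supplemental Information (SI).

## 2 Generalization Error under the Optimal Training Distribution

### 2.1 Problem setup

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^D$. The test distribution is the uniform measure $\sigma$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\sigma)$. We write $f_\ell$ for the component of $f$ in the spherical harmonics of degree $\ell$, and $f_{\le k}$, $f_{>k}$, and so on for sums of components. The target may vary with $D$, subject to
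$$|f|\le1,\qquad |f(x)-f(x')|\le L\sqrt D\,|x-x'|, \tag{T}$$
with $L\ge1$ fixed. This is the usual Lipschitz condition once the coordinates are rescaled to unit variance. No low-dimensional structure is assumed.

The kernel is $K(x,x')=h(x\cdot x')$, where $h(t)=\sum_m h_mt^m$ does not depend on $D$, $h_m\ge0$ and $h(1)=1$. Its reproducing kernel Hilbert space is $\mathcal H$. We say that $K$ has *cusp exponent* $\nu\in(0,\tfrac12]$ if, for positive constants $c,C$,
$$h_m\ge c\,(m+1)^{-1-\nu}\quad(m\ge0),\qquad 1-h(t)\le C(1-t)^\nu\quad(0\le t\le1). \tag{K}$$

We draw $P$ inputs $x^\mu$ independently from a distribution $p$ on $\mathbb S$. The labels are $y^\mu=f(x^\mu)+\epsilon^\mu$, where the noise is i.i.d., independent of the inputs, and centered with fixed variance $\varepsilon^2\ge0$. The estimator is
$$\hat f=\arg\min_{g\in\mathcal H}\ \sum_{\mu=1}^P\big(g(x^\mu)-y^\mu\big)^2+\lambda\|g\|_{\mathcal H}^2 .$$
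The case $\lambda=0$ means the limit $\lambda\downarrow0$. We study
$$E^*(P)=\inf_p\ \mathbb E\,\|\hat f-f\|^2 .$$
As in [1], $p$ may depend on $f$. The labels are not altered and the loss is not reweighted.

### 2.2 Overview of the argument

Informally, the unlearned modes of a kernel act as noise of constant variance on each example. A mode with eigenvalue $D^{-k}$ is learned when $PD^{-k}$ exceeds that variance. Two inputs at a small angle $\vartheta$ share most of this noise, and their difference has variance only about $\vartheta^{2\nu}$. Under (T), the target can change by a constant over an angle $D^{-1/2}$. Well-chosen pairs should therefore lower the effective ridge from a constant to $D^{-\nu}$.

The pairs must exist for an arbitrary target, and they must not bias the fit. Concentration of measure provides both properties. Any two level bands of the target that are not too small can be transported onto each other by moves of length about $D^{-1/2}$. Choosing the two bands independently gives close pairs whose labels behave like those of independent points.

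For the converse, we show by chaining over random hyperplane partitions that $P$ examples can give the noiseless fit a squared $\mathcal H$-norm of at most about $PD^\nu$. A degree-$k$ function of constant size needs $D^k$.

### 2.3 Main Result

**Theorem 1.** *Assume (T) and (K). Fix $k\ge1$, let $\lambda=\lambda_D\ge0$ be arbitrary, and put*
$$T_k=(\lambda+D^{-\nu})\,D^k .$$
*The following hold as $D\to\infty$.*

*(a) If $P=o(T_k/\log D)$, then $E^*(P)\ge\|f_{\ge k}\|^2-o(1)$. The same bound holds uniformly over all deterministic choices of $P$ inputs.*

*(b) If $P\ge T_k(\log D)^{12k}$, some finitely supported training distribution gives $\mathbb E\|\hat f-f_{\le k}\|^2\to0$. Hence $E^*(P)\le\|f_{>k}\|^2+o(1)$.*

*In particular, if $\lambda=0$ and $P=\lceil D^\alpha\rceil$ with $k-\nu<\alpha<k+1-\nu$, then*
$$E^*(P)=\|f_{>k}\|^2+o(1).$$

**Remark 1.** Under matched training the same plateau occupies $k<\alpha<k+1$ [4]. The shift by $\nu$ is set by the singularity of the kernel alone. Single-index targets gain no more in the exponent than unstructured ones.

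**Remark 2.** Knowledge of the target is necessary. If $p$ is fixed before $f$ is randomly rotated, then $\hat f_{\ge k}$ lies in a space of dimension at most $P$ that is independent of the rotation. The dimension bound [7] then gives average error at least $(1-O(P/D^k))\|f_{\ge k}\|^2$.

**Remark 3.** A ridge of constant size removes the gain in the exponent. Label noise of constant variance does not.

**Remark 4.** The distribution in (b) is built by a random procedure that succeeds with probability tending to one. The procedure does not depend on $\lambda$, $P$ or $\varepsilon$.

## 3 Applications to Neural Tangent and Laplace Kernels

### 3.1 Both kernels have cusp exponent one half

The coefficient asymptotics of these kernels are known [8, 9]. We check the form needed in (K).

The Laplace kernel is $h(t)=e^{-b\sqrt{1-t}}$ with $b>0$ fixed. Coefficient by coefficient, it dominates $e^{-b}[1+b(1-\sqrt{1-t})]$, whose coefficients are of order $(m+1)^{-3/2}$. Also $1-h(t)\le b\sqrt{1-t}$.

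The NTK of a fully connected ReLU network with $j$ hidden layers and no biases is given by
$$\Sigma_0=\Theta_0=t,\qquad \Sigma_j=\kappa_1(\Sigma_{j-1}),\qquad \Theta_j=\Sigma_j+\Theta_{j-1}\,\kappa_0(\Sigma_{j-1}),$$
where $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. All these series have nonnegative coefficients. The even coefficients of $\Theta_1$ are at least $c(m+1)^{-3/2}$. Since $\kappa_0\circ\kappa_1$ dominates $c(1+t)$, all coefficients of $\Theta_2$ obey such a bound. The bound persists at greater depth because $\Theta_j$ dominates $\Theta_{j-1}/2$.

Finally, $1-\Sigma_j(t)\le1-t$ and $1-\kappa_0(t)\le C\sqrt{1-t}$. Thus $\Theta_j/\Theta_j(1)$ satisfies (K) with $\nu=\frac12$ for each fixed $j\ge2$.

### 3.2 The best shift is worth half a degree

For these kernels, a non-vanishing degree-$k$ component of a target satisfying (T) has the following cost, up to logarithmic factors.

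| Training distribution | Ridge | Examples |
|---|---|---|
| matched | $0$ | $D^k$ |
| optimal | constant | $D^k$ |
| optimal | $D^{-a}$, $0<a<\frac12$ | $D^{k-a}$ |
| optimal | at most $D^{-1/2}$ | $D^{k-1/2}$ |

For example, the ridgeless NTK learns the best affine approximation of any such target from $\sqrt D\,\mathrm{polylog}\,D$ examples, far fewer than the number of coefficients.

## 4 The Gaussian Kernel: A Dimension-Free Regime

Now let $h(t)=e^{\beta(t-1)}$ with $\beta>0$ fixed. For a subspace $W$, let $f^W$ be the conditional expectation of $f$ given the projection of $x$ onto $W$. Define
$$\mathcal A_m(f)=\inf_{\dim W\le m}\|f-f^W\|^2 .$$
No network whose first layer has $m$ units has error below $\mathcal A_m(f)$, whatever its weights and activations.

**Theorem 2.** *Assume (T), and use the Gaussian kernel with $\lambda=0$. Then $E^*(P)\ge\mathcal A_P(f)$. Conversely, for every $m$ and $\gamma>0$ there is $P_0=P_0(m,\gamma,L,\beta,\varepsilon)$ such that, for each fixed $P\ge P_0$ and all large $D$,*
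$$E^*(P)\le\mathcal A_m(f)+\gamma .$$
*Consequently*
$$\lim_{P\to\infty}\limsup_{D\to\infty}E^*(P)=\lim_{m\to\infty}\limsup_{D\to\infty}\mathcal A_m(f).$$

The target need not be close to a network. The training distribution varies the relevant directions over a small hypercube and holds the remaining directions at a few random values, over which the kernel averages.

Matched training gives the Gaussian kernel and the NTK the same plateaus, but optimal training separates them. Take $f(x)=\tanh(\sqrt D\,w\cdot x)$ with $|w|=1$. The Gaussian kernel reaches any fixed accuracy with a bounded budget. The NTK needs a power of $D$ that grows without bound as the tolerated error decreases.

## 5 Further Results

Two results in the SI may be useful elsewhere.

- Proposition 3 bounds the $\mathcal H$-norm of the fit to a bounded Lipschitz function at arbitrary points of the sphere, under (K). The bound depends on neither the dimension nor the separation of the points.
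- Lemma 4 constructs pairs of points at distance at most $\log D/\sqrt D$ on which two prescribed bounded functions behave as if the points were independent.

## 6 Discussion

We found the optimal learning curve exponents for kernels with cusp exponent at most one half, on bounded Lipschitz targets over the sphere. To our knowledge, matching bounds over all training distributions were not previously known for the NTK in this regime.

The closest work is [1], which poses the optimization and shows for linear regression that compressing the training distribution can speed up learning. Theorem 2 is a nonlinear counterpart of that observation. Anisotropy is known to help kernels when training and test data share it [10], whereas our test data remain isotropic. Medvedev et al. [11] study helpful shifts, including target-dependent ones, with an emphasis on computational benefits. Teaching sets for kernel learners are constructed in [12, 13], and selection from a given sample is analyzed in [14, 15]. Our pairs resemble counterfactually augmented data [16].

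The results have several limitations. First, the constructions use the target and create new inputs, so they measure what a training distribution can achieve and are not learning algorithms. Second, the lower bound uses (T) and says nothing about discontinuous labels. Third, we have not optimized the logarithms or described the curve inside a step. Fourth, kernels of intermediate smoothness, and the Gaussian kernel at polynomial budgets, remain open. Finally, the statements about the NTK describe networks only in their kernel limit.

---

# Supplemental Information

Constants $c,C$ may depend on $h,k,L,\varepsilon$, but not on $D$, $P$, $\lambda$ or otherwise on $f$. Except in Proposition 3, $D$ is large. Geodesic distance is denoted by $d$.

## SI.1 Standard Facts

**Harmonics** [4, 17]. The degree-$\ell$ harmonics have dimension $N_\ell$, and
$$h(t)=\sum_\ell\eta_\ell N_\ell Q_\ell(t),\qquad \eta_\ell\ge0,\qquad\sum_\ell\eta_\ell N_\ell=1 .$$
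Here $Q_\ell$ is the Gegenbauer polynomial with $|Q_\ell|\le Q_\ell(1)=1$ on $[-1,1]$. For fixed $\ell$, we have $N_\ell\asymp D^\ell$ and $\eta_\ell N_\ell\to h_\ell$. Let $\Lambda$ be the operator that multiplies degree $\ell$ by $\eta_\ell$. Then
$$\|g\|_{\mathcal H}^2=\sum_\ell\frac{\|g_\ell\|^2}{\eta_\ell},\qquad \|\nabla g\|^2=\sum_\ell\ell(\ell+D-2)\|g_\ell\|^2 .$$

The function $\phi_\ell(x):y\mapsto N_\ell Q_\ell(x\cdot y)$ represents evaluation at $x$ on degree $\ell$. Markov's inequality $|Q_\ell'|\le\ell^2$ gives
$$\|\phi_\ell(x)\|^2=N_\ell,\qquad\|\phi_\ell(x)-\phi_\ell(x')\|^2\le N_\ell\,\ell^2|x-x'|^2. \tag{1}$$
We have $N_\ell\ge\binom{\ell+D-2}{\ell}$, and this binomial coefficient divided by $\ell^4$ increases in $\ell\ge1$ when $D\ge32$. Therefore
$$\sup_{\ell>k}\ell^4\eta_\ell\le CD^{-k-1}. \tag{2}$$

**Concentration** [18]. Sets $E,F\subset\mathbb S$ at distance at least $\tau$ satisfy $\sigma(E)\sigma(F)\le2e^{-cD\tau^2}$.

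**Hypercontractivity** [19]. A polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^r(\sigma)}\le(r-1)^{k/2}\|q\|$ for $r\ge2$.

**Strassen's theorem** [20]. Let $E^\tau$ be the closed $\tau$-neighborhood of $E$. If probability measures satisfy $\mu_1(E)\le\mu_2(E^\tau)+s$ for all closed $E$, they have a coupling in which the distance exceeds $\tau$ with probability at most $s$.

**Sampling inequality** [21]. Let $x_1,\dots,x_n$ be i.i.d. from $\sigma$, and suppose $9n^{-1}\log(nD)\le s\le\eta_0$. With probability at least $1-1/D$, all $g\in\mathcal H$ satisfy
$$\|g\|^2\le\frac4n\sum_bg(x_b)^2+4s\|g\|_{\mathcal H}^2. \tag{3}$$

## SI.2 Lower Bound for Every Training Set

**Proposition 3.** *Assume (K). Let $|f|\le1$ be $L_0$-Lipschitz on $\mathbb S$, with $L_0\ge1$. For any $P$ inputs and any $\lambda\ge0$, the fit $\hat f_0$ to the noiseless labels satisfies*
$$\|\hat f_0\|_{\mathcal H}^2\le CP\,(L_0\log 3P)^{2\nu},$$
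*where $C$ depends only on $h$.*

*Proof.* Let $K_\rho(x,x')=e^{-\rho|x-x'|}$ with $\rho\ge1$. With $t=x\cdot x'$, the subordination formula reads
$$K_\rho=\int_0^\infty\frac{\rho}{\sqrt{2\pi}}\,s^{-3/2}e^{-\rho^2/2s}\,e^{s(t-1)}\,ds .$$
Because $0\le\frac12-\nu\le\frac12$, we have $(\rho^2/s)^{1/2-\nu}e^{-\rho^2/2s}\le1$. The mixing density is thus at most $\rho^{2\nu}s^{-1-\nu}$. For $m\ge1$, the coefficient of $t^m$ in $K_\rho$ is at most
$$\frac{\rho^{2\nu}}{m!}\int_0^\infty s^{m-1-\nu}e^{-s}ds\le C\rho^{2\nu}m^{-1-\nu}.$$
The constant coefficient is at most one. By (K), $K_\rho\preceq C\rho^{2\nu}K$ as kernels.

We now represent $K_\rho$ by random partitions, as in [22, 23]. Take an isotropic Poisson process of hyperplanes in which a segment of length $s$ is cut $\rho s$ times on average. It partitions the indices of the inputs into cells, and two indices share a cell with probability $K_\rho(x^\mu,x^{\mu'})$. For $a\in\mathbb R^P$ write $a(I)=\sum_{\mu\in I}a_\mu$, and let $\mathbf K$ be the Gram matrix of $K$. Then
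$$\mathbb E\sum_{\text{cells }I}a(I)^2\le C\rho^{2\nu}\,a^\top\mathbf Ka. \tag{4}$$

By superposition, construct nested partitions $\mathcal P_j$ with intensities $\rho_j=2^jL_0\log3P$, $j\ge0$. Let $\Delta_j$ be the largest Euclidean distance between inputs in one cell of $\mathcal P_j$. Since $\Pr(\Delta_j>s)\le P^2e^{-\rho_js}$, we have $L_0^2\,\mathbb E\Delta_j^2\le C4^{-j}$.

Pick an input $x_I$ in each cell, and let $I^+$ be the parent of $I$. Almost surely all distinct inputs are eventually separated, so
$$\sum_\mu a_\mu f(x^\mu)=\sum_{I\in\mathcal P_0}a(I)f(x_I)+\sum_{j\ge1}\sum_{I\in\mathcal P_j}a(I)\big(f(x_I)-f(x_{I^+})\big).$$
Each partition has at most $P$ cells, and the differences at level $j$ are at most $L_0\Delta_{j-1}$ in absolute value. Taking expectations and using Cauchy–Schwarz with (4) gives
$$\Big|\sum_\mu a_\mu f(x^\mu)\Big|\le C\sqrt{P\,a^\top\mathbf Ka}\ \sum_{j\ge0}2^{-j}\rho_j^\nu\le C\rho_0^\nu\sqrt{P\,a^\top\mathbf Ka}.$$
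For $\lambda>0$, take $a=(\mathbf K+\lambda I)^{-1}y$, where $y$ is the vector of noiseless labels. Then $\|\hat f_0\|_{\mathcal H}^2=a^\top\mathbf Ka\le a^\top y$, which proves the claim. The case $\lambda=0$ follows by taking the limit. ∎

**Proof of Theorem 1(a).** Fix the inputs.

- If $\lambda\ge D^{-\nu}$, comparing the objective at $\hat f_0$ and at zero gives $\|\hat f_0\|_{\mathcal H}^2\le P/\lambda=o(D^k)$.
- If $\lambda<D^{-\nu}$, then $P=o(D^{k-\nu}/\log D)$. Proposition 3 with $L_0=L\sqrt D$ again gives $\|\hat f_0\|_{\mathcal H}^2=o(D^k)$.

Since $\eta_\ell\le1/N_k$ for $\ell\ge k$, it follows that $\|(\hat f_0)_{\ge k}\|\to0$. The noise average of $\hat f$ is $\hat f_0$, so
$$\mathbb E\|\hat f-f\|^2\ge\|(\hat f_0-f)_{\ge k}\|^2\ge\|f_{\ge k}\|^2-o(1),$$
uniformly in the inputs. ∎

## SI.3 Construction of the Training Distribution

We prove Theorem 1(b). Set
$$\Gamma=(\log D)^{2k},\quad\tau=\frac{\log D}{\sqrt D},\quad\vartheta=\frac{\Gamma^3}{\sqrt D},\quad\delta=1-h(\cos\vartheta),\quad n=\lceil\Gamma\delta D^k\rceil .$$
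By (K), for $0<t<1$,
$$\sum_{m\ge1/(1-t)}h_m(1-t^m)\ge c(1-t)^\nu. \tag{5}$$
Hence $\delta\asymp\vartheta^{2\nu}$, and
$$c\vartheta\le\delta\le C\Gamma^3D^{-\nu},\qquad\tau^2/\vartheta^2\le\Gamma^{-5},\qquad\sqrt D\le n\le D^k/2. \tag{6}$$
Each of $\vartheta$, $\delta$ and $1/(\delta D)$ is eventually smaller than any fixed power of $1/\Gamma$.

### SI.3.1 Close pairs with almost independent labels

The link between concentration and transport is classical [18]. We apply it to all pairs of level bands at once.

**Lemma 4.** *Let $\chi_1,\chi_2:\mathbb S\to[-D,D]$ be measurable. There is a random pair $(x,z)$ such that $x\sim\sigma$, the law of $z$ is at most $2\sigma$, and $d(x,z)\le\tau$. For all $q\in L^2(\sigma)$ and $i=1,2$, up to errors $O(\|q\|/D)$,*
$$\mathbb E\,q(z)\chi_i(z)=\langle q,\chi_i\rangle,\qquad\mathbb E\,q(x)\chi_i(z)=\mathbb E\,q(z)\chi_i(x)=\langle q,1\rangle\langle\chi_i,1\rangle .$$

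*Proof.* Partition $\mathbb S$ into $J\le9D^4$ cells on which both functions vary by at most $1/D$, and discard null cells. Write $\sigma_U$ for $\sigma$ conditioned on a cell $U$. For cells $U,V$ put
$$s_{UV}^2=\frac{2e^{-cD\tau^2}}{\sigma(U)\sigma(V)} .$$
Every closed $E$ satisfies $\sigma_U(E)\le\sigma_V(E^\tau)+s_{UV}$. Otherwise both $\sigma_U(E)$ and $\sigma_V(\mathbb S\setminus E^\tau)$ would exceed $s_{UV}$, contradicting concentration. Strassen's theorem therefore couples $\sigma_U$ and $\sigma_V$ within distance $\tau$, except with probability at most $s_{UV}$.

Choose $U,V$ independently, with probabilities $\sigma(U),\sigma(V)$, and draw $(x,z)$ from their coupling. Both points are uniform, and each is independent of the cell of the other. Replacing $\chi_i$ by its cell averages gives the stated moment identities.

The probability that $d(x,z)>\tau$ is at most
$$\sum_{U,V}\sigma(U)\sigma(V)s_{UV}\le\sqrt2\,J\,e^{-c(\log D)^2/2}\le D^{-4}.$$
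On that event, replace $z$ by $x$. The new law of $z$ is at most $2\sigma$. By Cauchy–Schwarz, each moment changes by at most $2\|q\|/D$. ∎

Let $\chi_1$ and $\chi_2$ be $f_{>k}$ and $f_k$, clipped at $\pm(1+\sqrt\Gamma)$. We have $|f_{>k}|\le1+|f_{\le k}|$. Hypercontractivity with $r=e^{-2}(\log D)^2$ shows that clipping occurs with probability at most $e^{-c(\log D)^2}$, and with $r=4$ it bounds the fourth moments. Thus
$$\|\chi_1-f_{>k}\|+\|\chi_2-f_k\|\le1/D. \tag{7}$$

Draw $(x,z)$ from Lemma 4. We next perturb $z$ so that all pairs have almost the same length. Given $(x,z)$, let $u$ be a uniform unit vector orthogonal to $z$, and put
$$x'=z\cos\theta+u\sin\theta,\qquad\cos\theta=\frac{\cos\vartheta}{x\cdot z},\qquad0<\theta\le\vartheta .$$
Then $x\cdot x'=\cos\vartheta+(x\cdot u)\sin\theta$, with $|x\cdot u|\le\tau$ and $\mathbb E(x\cdot u)^2\le\tau^2/(D-1)$. In particular $1-x\cdot x'\asymp\vartheta^2$ and $|x-x'|\le2\vartheta$.

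The perturbation has little effect on functions. For a harmonic $q$ of degree $\ell$, the spherical mean formula gives
$$\mathbb E[q(x')\mid x,z]=Q_\ell(\cos\theta)\,q(z)=\big(1+O(\ell^2\vartheta^2)\big)q(z). \tag{8}$$
For continuous $g$ with square integrable gradient,
$$\mathbb E\big(g(x')-g(z)\big)^2\le\frac{2\vartheta^2}{D-1}\|\nabla g\|^2\le2\vartheta^2\sum_\ell\ell^2\|g_\ell\|^2. \tag{9}$$
To see this for smooth $g$, bound the square by $\vartheta\int_0^\vartheta|\partial_tg(z\cos t+u\sin t)|^2dt$. The law of $(z,u)$ is at most twice the uniform law on orthonormal pairs. Under that uniform law, the integrand has mean $\|\nabla g\|^2/(D-1)$ for every $t$. The general case follows by heat-kernel smoothing.

**The training distribution.** Draw $n$ independent copies $(x_b,z_b,x_b')$. Let $p$ be uniform on the $2n$ sites $X=(x_1,x_1',\dots,x_n,x_n')$.

### SI.3.2 Stability of the fit

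The numbers $m_i$ of visits to the sites are independent of $X$. The assumption $P\ge\Gamma^6T_k$ implies $P\ge\Gamma n$ and $P\ge4n\lambda/\delta$. By Chernoff's bound, all $m_i\ge P/4n$ except with probability at most $2ne^{-\Gamma/16}$. Until the end of SI.3.4, fix such counts.

Let $\mathbf K$ be the Gram matrix of $X$, and put
$$R=\operatorname{diag}(\lambda/m_i)\preceq\delta I,\qquad A=\mathbf K+R .$$
The averaged labels are $Y=f(X)+\bar\epsilon$. The entries of $\bar\epsilon$ are independent and centered, with variances at most $\varepsilon^2$. When $A$ is invertible,
$$\hat f=\mathcal SY,\qquad\mathcal Sr=\sum_i(A^{-1}r)_i\,K(X_i,\cdot).$$
For $r=(r_1,r_1',\dots,r_n,r_n')$ define
$$|r|_\delta^2=\sum_b\big[r_b^2+(r_b-r_b')^2/\delta\big].$$
We use the same notation for a single pair.

**Lemma 5.** *There is an event $\Omega$, depending only on $X$ and with probability tending to one, on which $\mathbf K\succeq c\delta I$ and*
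$$\|\mathcal Sr\|^2\le\frac{C\Gamma}{n}|r|_\delta^2,\qquad\|\mathcal S[w(X)]-w\|\le\frac{C\Gamma}{n}\|\Lambda^{-1}w\|$$
*for all vectors $r$ and all polynomials $w$.*

*Proof.* Let $\Omega$ be the event that (3) holds for $x_1,\dots,x_n$ with $s=\Gamma/n$, and that $|x_b\cdot x_{b'}|\le\tau$ for all $b\ne b'$. On $\Omega$, sites from different pairs have inner products at most $D^{-1/4}$ in absolute value.

The matrix $\mathbf K$ dominates the Gram matrix of $\sum_{m\ge4k+8}h_mt^m$. In that matrix, the entries between different pairs are at most $D^{-k-2}$ in absolute value, so together they have operator norm at most $D^{-2}$. Each $2\times2$ diagonal block has eigenvalue at least $c$ along $(1,1)$. By (5), it has eigenvalue at least $c\delta$ along $(1,-1)$. Hence $\mathbf K\succeq c\delta I$ and $r^\top A^{-1}r\le C|r|_\delta^2$.

Let $a=A^{-1}r$ and $g=\mathcal Sr$. Then $\|g\|_{\mathcal H}^2+a^\top Ra=r^\top A^{-1}r$ and $g(X)=r-Ra$. Since $R\preceq I$, we get $\|g\|_{\mathcal H}^2+|g(X)|^2\le C|r|_\delta^2$. Now (3) gives the first estimate.

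For the second, let $a=A^{-1}w(X)$ and $g=w-\mathcal S[w(X)]$. Then $g(X)=Ra$, so
$$\|g\|_{\mathcal H}^2+|g(X)|^2\le\|g\|_{\mathcal H}^2+a^\top Ra=\langle g,w\rangle_{\mathcal H}\le\|g\|\,\|\Lambda^{-1}w\| .$$
Apply (3) again. ∎

### SI.3.3 An approximate solution

We construct coefficients that are independent across pairs and nearly solve $Aa=Y$. Expectations below are over the sites and the noise, without conditioning on $\Omega$.

Let $K_{\ge k}$ be the part of $K$ of harmonic degree at least $k$, and let $\kappa=K_{\ge k}(x,x)\in[c,1]$. With $R_b$ the block of $R$ for pair $b$, define the deterministic matrix
$$B_b=(\kappa-\delta)\mathbf 1\mathbf 1^\top+\delta I+R_b .$$
Its smallest eigenvalue lies in $[\delta,2\delta]$, so $\operatorname{Tr}B_b^{-1}\asymp1/\delta$. The Sherman–Morrison formula gives $|B_b^{-1}\mathbf 1|\le1/(\kappa-\delta)\le C$. Set
$$\omega=\Big(1+\eta_k\sum_b\operatorname{Tr}B_b^{-1}\Big)^{-1}\asymp\frac1\Gamma,\qquad\psi=f_{>k}+\omega f_k,\qquad\chi=\chi_1+\omega\chi_2 .$$
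The trial coefficients are
$$\begin{pmatrix}a_b\\a_b'\end{pmatrix}=B_b^{-1}\left[\begin{pmatrix}\chi(x_b)\\\chi(z_b)\end{pmatrix}+\bar\epsilon_b\right].$$
Since $\chi^2\le C\Gamma$, averaging over the noise alone gives
$$\mathbb E_\epsilon(a_b+a_b')^2\le C\Gamma,\qquad\mathbb E_\epsilon(a_b^2+a_b'^2)\le C\Gamma/\delta^2. \tag{10}$$

Define
$$\xi_{b\ell}=a_b\phi_\ell(x_b)+a_b'\phi_\ell(x_b')=(a_b+a_b')\phi_\ell(x_b)+a_b'\big(\phi_\ell(x_b')-\phi_\ell(x_b)\big). \tag{11}$$
By (1), (10) and $\vartheta\le C\delta$,
$$\mathbb E\|\xi_{b\ell}\|^2\le C\Gamma(1+\ell^2)N_\ell. \tag{12}$$

For the mean, let $q$ be a harmonic of degree $\ell\le k$ with $\|q\|=1$. Lemma 4, (7), (8) and $\langle\psi,1\rangle=0$ give
$$\mathbb E\begin{pmatrix}q(x)\\q(x')\end{pmatrix}\begin{pmatrix}\chi(x)&\chi(z)\end{pmatrix}=\langle q,\psi\rangle I+O(\vartheta^2).$$
The vanishing of the off-diagonal entries is the purpose of the coupling. It follows that
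$$\big\|\mathbb E\xi_{b\ell}-(\operatorname{Tr}B_b^{-1})\,\psi_\ell\big\|\le C\vartheta^2/\delta\qquad(\ell\le k). \tag{13}$$

The function with coefficients $(a_b,a_b')$ is $\Lambda Z+F+G$, where
$$Z=\sum_b\sum_{\ell<k}\xi_{b\ell},\qquad F=\eta_k\sum_b\xi_{bk},\qquad G=\sum_b\sum_{\ell>k}\eta_\ell\,\xi_{b\ell}.$$
Write $F^b,G^b$ for the sums with pair $b$ omitted. We estimate the three parts using independence across pairs.

**Degrees below $k$.** Here $\psi_\ell=0$, so (12) and (13) give
$$\mathbb E\|Z\|^2\le C\big(n^2\vartheta^2+n\Gamma D^{k-1}\big). \tag{14}$$

**Degree $k$.** By (13) and the definition of $\omega$, both $\mathbb EF$ and $\mathbb EF^b$ are within $C(\Gamma\vartheta^2+1/n)$ of $(1-\omega)f_k$. By (12), the variance of $F$ is at most $C\eta_k^2n\Gamma N_k\le C\Gamma^2\delta$. Hence
$$\mathbb E\|F-f_k\|^2\le C\Gamma^{-2}. \tag{15}$$

**Degrees above $k$.** On these degrees use the norm $\|g\|_*^2=\sum_\ell\ell^2\|g_\ell\|^2$. By (9), continuous $g$ satisfy
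$$\mathbb E\big[g(x)^2+g(x')^2\big]\le C\|g\|_*^2. \tag{16}$$
Let $G_b$ be the contribution of pair $b$ to $G$. By (2) and (12),
$$\mathbb E\|G_b\|_*^2\le C\Gamma\sum_{\ell>k}\ell^4\eta_\ell^2N_\ell\le C\Gamma D^{-k-1}.$$
For a polynomial $g$ in these degrees, $\langle G_b,g\rangle_*=a_b\tilde g(x_b)+a_b'\tilde g(x_b')$, where $\tilde g=\sum_\ell\ell^2\eta_\ell g_\ell$. So (2), (10) and (16) give $\|\mathbb EG_b\|_*\le C\sqrt\Gamma\,D^{-k-1}/\delta$. Adding the variance and the squared mean of the sum,
$$\mathbb E\|G\|_*^2,\ \ \mathbb E\|G^b\|_*^2\ \le\ C\Big(\frac{\Gamma^2\delta}{D}+\frac{\Gamma^3}{D^2}\Big)\le\frac{C\Gamma^2\delta}{D}. \tag{17}$$

### SI.3.4 The residual and the generalization error

Let $a$ be the vector of trial coefficients, let $\mathbf K_{\ge k}$ be the Gram matrix of $K_{\ge k}$, and put
$$r=Y-f_{<k}(X)-(\mathbf K_{\ge k}+R)a .$$
We claim that
$$\mathbb E|r|_\delta^2\le Cn\Gamma^{-3}. \tag{18}$$

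Write $X_b=(x_b,x_b')$ and $j_b=K_{\ge k}(x_b,x_b')-(\kappa-\delta)$. Since $f_{\ge k}=\psi+(1-\omega)f_k$, the block of $r$ for pair $b$ is
$$\begin{pmatrix}\psi(x_b)-\chi(x_b)\\\psi(x_b')-\chi(z_b)\end{pmatrix}-j_b\begin{pmatrix}a_b'\\a_b\end{pmatrix}-G^b(X_b)+\big[(1-\omega)f_k-F^b\big](X_b).$$
We bound $\mathbb E|\cdot|_\delta^2$ for each term.

**First term.** We have $\|\nabla\psi\|^2\le\|\nabla f\|^2\le L^2D$. By (7) and (9), the contribution is at most $C\vartheta^2/\delta\le C\vartheta$.

**Second term.** The degrees below $k$ change by $O(\vartheta^2)$ between the diagonal and a pair, so
$$j_b=h(x_b\cdot x_b')-h(\cos\vartheta)+O(\vartheta^2).$$
By convexity, $h'(t)\le(1-h(t))/(1-t)\le C\delta/\vartheta^2$ when $1-t\asymp\vartheta^2$. Therefore
$$\mathbb Ej_b^2\le C\Big(\frac{\delta^2\tau^2}{\vartheta^2D}+\vartheta^4\Big)\le C\delta^2\vartheta^2 .$$
By (10), the contribution is at most $C\Gamma\vartheta^2/\delta\le C\Gamma\vartheta$.

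**Third term.** The function $G^b$ is independent of pair $b$. By (16) and (17), the contribution is at most $C\Gamma^2/D$.

**Fourth term.** Let $q=(1-\omega)f_k-F^b$, which is also independent of pair $b$. On the degree-$k$ harmonics, define positive semidefinite operators by
$$\begin{aligned}\langle v,Mv\rangle&=\mathbb E(v(x)-v(x'))^2,\\ \langle v,M_1v\rangle&=\mathbb E(v(x)-v(z))^2,\\ \langle v,M_2v\rangle&=\mathbb E(v(z)-v(x'))^2 .\end{aligned}$$
Then $M\preceq2M_1+2M_2$ and $M_1\preceq6I$, and (9) gives $M_2\preceq C\vartheta^2I$. By (1), $\operatorname{Tr}M_1\le CN_k\tau^2$. Using (1) once more for $\operatorname{Tr}M$, we obtain
$$M\preceq CI,\qquad\operatorname{Tr}M\le CN_k\vartheta^2,\qquad\operatorname{Tr}M^2\le8\operatorname{Tr}M_1^2+8\operatorname{Tr}M_2^2\le CN_k(\tau^2+\vartheta^4).$$

The contribution of this term is $\mathbb E\langle q,(I+M/\delta)q\rangle$. The mean of $q$ accounts for at most $C(\Gamma\vartheta^2+1/n)^2/\delta\le C\vartheta$. By (10) and (11), the covariance of $q$ is at most $C\eta_k^2n\Gamma\,(I+M/\delta^2)$. By (6), it accounts for at most
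$$C\eta_k^2n\Gamma\operatorname{Tr}\big[(I+M/\delta)(I+M/\delta^2)\big]\le C\Gamma^2\Big(\delta+\frac{\tau^2+\vartheta^4}{\delta^2}\Big)\le C\Gamma^{-3}.$$
This proves (18).

**Conclusion.** Put $w=f_{<k}-\Lambda Z$. Then $Y=Aa+w(X)+r$, and on $\Omega$
$$\hat f-f_{\le k}=(F-f_k)+G+\big(\mathcal S[w(X)]-w\big)+\mathcal Sr .$$
The first two terms are controlled by (15) and (17), and the last by Lemma 5 and (18). For the third, Lemma 5 and (14) bound the mean square on $\Omega$ by
$$\frac{C\Gamma^2}{n^2}\big(D^{2k-2}+n^2\vartheta^2+n\Gamma D^{k-1}\big)\le C\Big(\frac1{(\delta D)^2}+\Gamma^2\vartheta^2+\frac{\Gamma^2}{\delta D}\Big).$$
Altogether,
$$\mathbb E\big[\mathbf 1_\Omega\|\hat f-f_{\le k}\|^2\big]\le C\Gamma^{-2}. \tag{19}$$

It remains to include the counts excluded in SI.3.2. On $\Omega$, every principal submatrix of $\mathbf K$ is at least $c\delta I$. For any counts we therefore have $\mathbb E_\epsilon\|\hat f\|^2\le\mathbb E_\epsilon\|\hat f\|_{\mathcal H}^2\le Cn/\delta$. This is polynomial in $D$, while the excluded counts have probability at most $2ne^{-(\log D)^2/16}$. So (19) also holds after averaging over the counts.

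By Markov's inequality, with probability tending to one the sites $X$ define a training distribution for which $\mathbb E\|\hat f-f_{\le k}\|^2\le1/\Gamma$. This proves (b). The last statement of Theorem 1 combines (b) for $k$ with (a) for $k+1$. ∎

## SI.4 The Gaussian Kernel

We prove Theorem 2. The estimator depends on $x$ only through its projection onto the span of the $P$ inputs, which gives $E^*(P)\ge\mathcal A_P(f)$. The upper bound combines the flat limit of kernel interpolation [24] with an elementary case of the invariance principle [25].

### SI.4.1 Reduction to a hypercube

Choose $W$ of dimension $m$ attaining $\mathcal A_m(f)$ up to $o(1)$, with orthonormal basis $w_1,\dots,w_m$. For $\zeta\in\mathbb R^m$ with $|\zeta|\le\sqrt D/2$, let $g(\zeta)$ be the average of $f$ over the slice $\{x:\sqrt D\,w_j\cdot x=\zeta_j\text{ for all }j\}$. Extend $g$ by projecting onto this ball. By (T), $g$ belongs to the class $\mathcal G$ of $2L$-Lipschitz functions bounded by one. Moreover $g((\sqrt D\,w_j\cdot x)_j)-f^W\to0$ in $L^2(\sigma)$.

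For an integer $M$ and $s\in\mathbb R^{m\times M}$, put $\zeta(s)_j=M^{-1/2}\sum_is_{ji}$. Let $\mathcal M$ denote multilinear extension from the cube $\{\pm1\}^{m\times M}$. It is an isometry from $L^2$ of the cube into $L^2$ of the standard Gaussian measure. Define $\mathcal R_Mg=\mathcal M[g\circ\zeta]-g\circ\zeta$. We claim that
$$\sup_{g\in\mathcal G}\|\mathcal R_Mg\|_{L^2(\mathrm{Gauss})}\to0\qquad(M\to\infty). \tag{20}$$

First take a product $H$ of Hermite polynomials. Under both the cube and the Gaussian measure, $M^{-r/2}\sum_is_{ji}^r$ tends in all moments to one for $r=2$ and to zero for $r\ge3$. By Newton's identities, the corresponding product of normalized elementary symmetric polynomials differs from $H\circ\zeta$ by $o(1)$ in both $L^2$ spaces. That product is multilinear, so $\mathcal R_MH\to0$.

For $g\in\mathcal G$ and a polynomial $q$, the central limit theorem with moments gives
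$$\limsup_{M\to\infty}\|\mathcal R_M(g-q)\|_{L^2(\mathrm{Gauss})}\le2\|g-q\|_{L^2(\mathrm{Gauss})}.$$
Polynomials are dense, so $\mathcal R_Mg\to0$. Finally, the maps $\mathcal R_M$ are uniformly bounded for the norm $\sup_\zeta|g(\zeta)|/(1+|\zeta|)$, and $\mathcal G$ is compact in that norm. This proves (20).

### SI.4.2 The design and its interpolant

Fix $M$ and an integer $n$, both independent of $D$. Choose orthonormal vectors $e_{ji}$ and $v_1,\dots,v_n$ with $w_j=M^{-1/2}\sum_ie_{ji}$. Apply to them a uniformly random rotation that fixes $W$ pointwise. With $\rho^2=1-mM/D$, let $p$ be uniform on the $N=n2^{mM}$ points
$$x_{ub}=D^{-1/2}\sum_{j,i}u_{ji}e_{ji}+\rho\,v_b\in\mathbb S,\qquad u\in\{\pm1\}^{m\times M},\quad b\le n .$$
For a test point put $s_{ji}=\sqrt D\,x\cdot e_{ji}$. For large $D$ the density of $s$, which is proportional to $(1-|s|^2/D)_+^{(D-mM-2)/2}$, is at most twice the standard Gaussian density.

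The kernel factors as $K(x,x_{ub})=e^{-\beta}e^{\beta s\cdot u/D}e^{\beta\rho\,x\cdot v_b}$. The interpolant of values $Y_{ub}$ on the whole design is therefore
$$\sum_{u,b}Y_{ub}\,c_u(s)\,d_b(x), \tag{21}$$
where
$$c_u(s)=\prod_{j,i}\frac12\left[\frac{\cosh(\beta s_{ji}/D)}{\cosh(\beta/D)}+u_{ji}\frac{\sinh(\beta s_{ji}/D)}{\sinh(\beta/D)}\right],$$
$$(d_b(x))_b=V^{-1}\big(e^{\beta\rho\,x\cdot v_b}\big)_b,\qquad V=(e^{\beta\rho^2}-1)I+\mathbf 1\mathbf 1^\top .$$
Indeed, (21) lies in the span of the functions $K(\cdot,x_{ub})$ and takes the prescribed values.

As $D\to\infty$, in every $L^r(\sigma)$ with $r<\infty$,
$$c_u(s)-\prod_{j,i}\frac{1+u_{ji}s_{ji}}2\to0,\qquad d_b\to\frac1{n+e^\beta-1}.$$
Suppose every site is sampled. Let $Y_{ub}$ be its averaged label, and let $\bar Y(u)=n^{-1}\sum_bY_{ub}$. Then, in mean square,
$$\hat f=\frac n{n+e^\beta-1}\,\mathcal M[\bar Y](s)+o(1). \tag{22}$$

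Under the random rotation, $x_{ub}$ is uniform on the slice indexed by $\zeta(u)$, so $\mathbb Ef(x_{ub})=g(\zeta(u))$. For $b\ne b'$, the normalized $W^\perp$-components of $x_{ub}$ and $x_{ub'}$ form a uniformly random pair with a fixed inner product $t_0=O(1/D)$. Expanding in harmonics of the slice bounds the covariance of the two values of $f$ by $\sup_{\ell\ge1}|Q_\ell(t_0)|$, with $Q_\ell$ taken in the dimension of the slice.

Laplace's formula states that $Q_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,U)^\ell$, where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{D-m-1}$. The supremum is thus at most $|t_0|+\mathbb E|U|=o(1)$, and
$$\mathbb E\big(\bar Y(u)-g(\zeta(u))\big)^2\le(1+\varepsilon^2)/n+o(1).$$

Combine this with (20) and (22), and note that $\zeta(s)_j=\sqrt D\,w_j\cdot x$. For $M$ and $n$ large, depending only on $m,\gamma,L,\beta,\varepsilon$, and for all large $D$, we obtain
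$$\mathbb E\big[\|\hat f-f\|^2\mid\text{every site is sampled}\big]\le\mathcal A_m(f)+\gamma/2. \tag{23}$$

### SI.4.3 Samples that miss a site

Some site is missed with probability at most $Ne^{-P/N}$. We show that the error on this event stays bounded as $D\to\infty$.

The estimator still has the form (21), with its own values on the full design in place of $Y$. Write those values as $\sum_I\theta_{I,b}\prod_{(j,i)\in I}u_{ji}$, where $I$ ranges over subsets of the cube coordinates. The product form of the Gram matrix shows that the squared $\mathcal H$-norm is proportional to
$$\sum_I\tanh(\beta/D)^{-|I|}\ \theta_I^\top V^{-1}\theta_I .$$
The estimator minimizes this subject to the interpolation constraints, whose coefficients do not depend on $D$.

Define the level of a nonzero $\theta$ as the largest $|I|$ with $\theta_I\ne0$. Choose a basis of the null space of the constraints adapted to the filtration by level. Within each level, the top components of the basis vectors are then linearly independent. Write the minimizer as a particular solution, linear in the observed labels and independent of $D$, plus a combination of these basis vectors.

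Multiply the normal equation of each basis vector of level $r$ by $\tanh(\beta/D)^r$. As $D\to\infty$, all coefficients of the resulting system converge. The limiting matrix is block triangular. Its diagonal blocks are Gram matrices of the top components, for the inner product given by the limit of $V^{-1}$, so it is invertible. Hence $|\theta|\le C'|Y|$ for large $D$, where $Y$ holds the observed averaged labels. There are finitely many subsets of sites, so one constant $C'=C'(m,M,n,\beta)$ serves for all of them.

By (21), the expected error on this event is bounded independently of $D$ and $P$. Choose $P_0$ so that its contribution is at most $\gamma/2$ for $P\ge P_0$. Together with (23), the error averaged over the rotation is at most $\mathcal A_m(f)+\gamma$, so some rotation achieves this bound. The identity of the two limits follows from the upper and lower bounds. ∎
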